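\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}

\title{The Twice-Repeated All-Pay Auction with Public Bids and Arbitrary Type Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two risk-neutral bidders with persistent, independent private values play two all-pay auctions, and the first-round bids are made public. This paper proves that a perfect Bayesian equilibrium exists and characterizes all equilibria. The value distributions may be asymmetric, and they are arbitrary apart from being bounded and having no atom at zero. In every equilibrium, a bidder's value is a slope of a single convex function, evaluated at her expected discounted number of wins. This yields a formula for the posterior that follows a bid. Both bidders randomize, and higher positive bids signal higher values. With atomless distributions, bids almost never reveal values and neither round is efficient. For a common atomless distribution supported on an interval, first-round bids in symmetric equilibria converge, as the second round gains weight, to a closed form that depends only on the endpoints of the interval. Existence and the characterization extend to four-bidder knockout tournaments with a semifinal prize, and without that prize to symmetric equilibria under a common atomless distribution.
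\end{abstract}

\section{Introduction}

This paper analyzes an all-pay auction that is played twice by the same two bidders. Their independent private values persist, and their first-round bids are observed. Lobbyists, litigants and rival firms meet more than once, and what they spend today tells the rival what to expect tomorrow. The game is the simplest model of this situation, but to my knowledge it has been solved only for two types \citep{munster,kubitz}. For a continuum of types, the closest result is negative. \citet{zhangwang} show that the related knockout tournament has no symmetric separating equilibrium, a form of the ratchet effect \citep{laffont}. This leaves open whether an equilibrium exists and what bidders do in it.

The main result answers both questions (Theorem~\ref{th:main}). For any two bounded value distributions without an atom at zero, and any positive weight on the second round, a perfect Bayesian equilibrium exists. Moreover, two conditions are necessary and sufficient for equilibrium. The first is that first-round bids fill a common interval and ties have probability zero. The second is that each bidder behaves as if she bought expected wins from one convex price schedule. Her value determines how many she buys in total, and she randomizes over their division between the rounds.

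The starting point is the solution of the one-round auction for arbitrary distributions by \citet{ding}, which builds on \citet{amann} and \citet{kirkegaard}. That generality is needed here, because posteriors are endogenous and may have atoms and gaps. Ding's matching equation can be read as giving each type a \emph{score} that does not depend on the opponent. A belief then becomes a decreasing density of scores, and a bidder's continuation payoff is linear in the rival's density. All the posteriors that the rival might carry into the second round can therefore be replaced by one average.

The main difficulty is that the first round is a two-sided signaling game with a continuum of signals and a discontinuity at ties. Such games need not have equilibria, and those that do often have pooling equilibria supported by off-path threats. One identity deals with both problems: a weighted sum of the expected second-round bids at the different scores is bounded by the same constant under every belief. The bound limits how far any belief can punish a deviation. It also forces the posterior after an equilibrium bid to take a particular form.

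The closest work is \citet{kubitz}. For two symmetric contestants with two ability levels, he finds a unique symmetric equilibrium, in which types partially pool and beliefs rise with first-round output. The incentives of weak types to bluff and of strong types to sandbag are central to his analysis, and appear earlier in \citet{horner}. The contribution here is to cover arbitrary, asymmetric distributions and all equilibria. Unlike Kubitz, I consider only linear costs and do not prove uniqueness.

The other results draw on the characterization. Section~\ref{sec:reveal} shows that no equilibrium has a pure first-round strategy, and describes what bids reveal. Section~\ref{sec:revenue} shows that publishing bids lowers total revenue for symmetric regular distributions. It also finds the limit of first-round bidding in symmetric equilibria as the second round gains weight (Theorem~\ref{th:limit}). For an atomless distribution with support $[\underline v,\bar v]$, the limit is the one-round equilibrium for \emph{uniform} values on $[\underline v,\underline v(1+\ln(\bar v/\underline v))]$, whatever the shape of the true distribution. If $\underline v=0$, the bids vanish. Section~\ref{sec:knockout} treats four-bidder knockout tournaments (Theorem~\ref{th:knockout}). In particular, with a common atomless distribution a symmetric equilibrium does exist.

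Section~\ref{sec:model} sets out the model and the main theorem, Section~\ref{sec:implications} develops the implications, and Section~\ref{sec:conclusion} discusses what remains open. Proofs not given in the text are in the Appendix.

\section{The Equilibria}\label{sec:model}

Bidders 1 and 2 have independent private values $v_i\sim F_i$. Each $F_i$ has support $V_i\subseteq[0,\bar v]$ and satisfies $F_i(0)=0$. We write $j$ for the rival of $i$. In each of two rounds they submit nonnegative bids simultaneously and both pay. The higher bidder receives a prize worth her value, and a fair coin breaks ties. First-round bids are observed before the second round. A bidder's payoff is her first-round payoff plus $\delta>0$ times her second-round payoff. We allow $\delta>1$, which represents a larger second prize.

A first-round strategy is a joint law of $(v_i,b_i)$ with marginal $F_i$. Let $G_i$ be the c.d.f.\ of $b_i$. An \emph{equilibrium} is a perfect Bayesian equilibrium in the following sense.
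\begin{itemize}
\item The belief about $i$ after she bids $b$ is a law $\mu_{i,b}$ on $V_i\setminus\{0\}$. The map $b\mapsto\mu_{i,b}$ is a Borel version of the conditional law of $v_i$ given $b_i$. As in \citet{ft}, it does not depend on the rival's bid. Off-path beliefs are otherwise unrestricted.
\item After any $(b_1,b_2)$, play follows the equilibrium of the one-round auction with distributions $(\mu_{1,b_1},\mu_{2,b_2})$. Any type, including one that the belief excludes, gets the supremum of her payoff against the rival's bids.\footnote{The supremum fails to be attained only when she wants to just outbid an atom at zero. Awarding a second-round tie at zero to the bidder who has no atom there would make it attained, with the same payoffs.}
\item Given this continuation, first-round bids are optimal with probability one.
\end{itemize}

We represent beliefs by scores. Let $\mu$ have quantile function $Q$ and no atom at zero. Following \citet{ding}, put $S(p)=\int_p^1ds/Q(s)$, and call $S(p)$ the \emph{score} of quantile $p$. The score of a uniform quantile has density $a(t)=Q(S^{-1}(t))$ on $[0,S(0))$, and zero beyond. Thus $a(t)$ is both the density of score $t$ and the value of the type with that score.

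Let $\A$ be the set of nonincreasing right-continuous functions $a:[0,\infty)\to[0,\bar v]$ with $\int a\le1$, and let $\A_1$ be the subset with $\int a=1$. Write $\tau(a)\in[0,\infty]$ for the length of $\{a>0\}$. Let $\mu_a$ be the image of the measure $a(t)\,dt$ under $a$, with any missing mass placed at zero.

\begin{lemma}\label{lm:score}
\textup{(i)} The set $\A$ is convex and compact in $L^2$. The map $a\mapsto\mu_a$ is a homeomorphism onto the laws on $[0,\bar v]$ with the weak topology. Its inverse is determined by
\begin{equation}\label{eq:inverse}
|\{t:a(t)>v\}|=\int_{(v,\bar v]}\frac{\mu_a(dw)}{w},\qquad v>0 .
\end{equation}
\textup{(ii)} In the one-round auction with beliefs $a,\tilde a\in\A_1$, score $t$ bids $\int_t^\infty a\tilde a$, and the lower score wins almost surely. A bidder who is believed to be $a$, and whose true value is $v$, gets $\int_0^\infty(v-a(t))^+\tilde a(t)\,dt$.
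\end{lemma}

Let $a_{i,b}$ be the score density of $\mu_{i,b}$, and define
\[
r_i(t)=\int a_{i,b}(t)\,dG_i(b),\qquad y_i(t)=\int_t^\infty r_i(s)\,ds,\qquad y_i(\infty)=0 .
\]
A first-round bid $b$ that wins with probability $x$ gives type $v$ of bidder $i$ the payoff
\begin{equation}\label{eq:payoff}
vx-b+\delta\int_0^\infty(v-a_{i,b}(t))^+\,r_j(t)\,dt .
\end{equation}
If her second-round score is $t$, she wins that round with probability $y_j(t)$. Hence $x+\delta y_j(t)$ is her expected discounted number of wins.

A \emph{price schedule} is a convex, nondecreasing, $\bar v$-Lipschitz function $P:[0,\infty)\to\mathbb R$. We write $P'$ for its right derivative and $\partial P$ for its subdifferential, so that $\partial P(0)=(-\infty,P'(0)]$.

\begin{theo}\label{th:main}
Let $F_1,F_2$ have bounded support and no atom at zero, and let $\delta>0$. An equilibrium exists, and a symmetric one exists if $F_1=F_2$. A pair of first-round strategies is part of an equilibrium if and only if the following two conditions hold.
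\begin{itemize}
\item[\textup{(A)}] $G_1$ and $G_2$ have a common support $[0,\bar b]$ with $\bar b>0$, neither has an atom at a positive bid, and $G_1(0)G_2(0)=0$.
\item[\textup{(B)}] Each bidder $i$ has a price schedule $P_i$ such that, for $G_i$-almost every $b$, with $x=G_j(b)$ and $\tau=\tau(a_{i,b})$,
\begin{equation}\label{eq:B}
a_{i,b}(t)\in\partial P_i\bigl(x+\delta y_j(t)\bigr)\ \text{ for all }t<\tau,
\qquad b=P_i\bigl(x+\delta y_j(\tau)\bigr).
\end{equation}
\end{itemize}
\end{theo}

The theorem gives a formula for the posteriors. By (A), $x=G_j(b_i)$ has no atom on the event $b_i>0$, so it almost surely avoids the kinks of $P_i$. Also $y_j$ decreases strictly until it reaches zero. For almost every positive bid, therefore,
\begin{equation}\label{eq:posterior}
a_{i,b}(t)=P_i'\bigl(x+\delta y_j(t)\bigr)\mathbf 1\{t<\tau\}\quad\text{for a.e.\ }t,
\end{equation}
where $\tau$ is the point at which the integral of this function reaches one.

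\begin{rmk}
The functions $P_i$ and $y_i$ are endogenous, because the posteriors must average to $F_i$ and their score densities must average to $r_i$. The theorem does not claim that these requirements have a unique solution, or one in closed form.
\end{rmk}

The proof is in Appendix~\ref{app:main}. To see the idea, let $P_i$ be the convex conjugate of bidder $i$'s equilibrium payoff function. No plan can deliver $z$ expected wins at an expected cost below $P_i(z)$. So a bid $b$ that wins with probability $x$ and induces the belief $a$ must satisfy
\[
b+\delta\int_t^\infty a\,r_j\ \ge\ P_i\bigl(x+\delta y_j(t)\bigr)\qquad\text{for all }t .
\]
If the bid is used in equilibrium, every score $t<\tau(a)$ is chosen by some type. Equality then holds on this range, and differentiating gives \eqref{eq:B}. Next, define a measure $\nu$ on $[0,\tau(r_j))$ by $\nu[0,t]=1/r_j(t)$. Fubini's theorem gives
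\begin{equation}\label{eq:budget}
\int\Bigl(\int_t^\infty a\,r_j\Bigr)\nu(dt)=\int_0^{\tau(r_j)}a\ \le\ 1\qquad\text{for every belief }a .
\end{equation}
Integrating the previous inequality against $\nu$ eliminates the belief. What remains is a lower bound on $b$ that depends only on $x$ and binds on the equilibrium path. This bound replaces the usual best-response condition in ruling out atoms and gaps.

Here is a continuous distribution with an explicit equilibrium.

\begin{eg}
Let $\ell(x)=x-1+e^{-x}$ on $[0,1]$. Let $\gamma=\ell^{-1}$ on $[0,1/e]$ and $\gamma=1$ on $[1/e,1]$. Draw $(X,Y)$ with density $e^x/(e^{\gamma(u)}-1)$ on $\{(x,u)\in[0,1]^2:u>\ell(x)\}$, and set
\[
v=e^{X+\delta Y},\qquad b=e^{X+\delta\ell(X)}-1 .
\]
The variable $X$ is uniform, because
\[
\int_{\ell(x)}^1\frac{du}{e^{\gamma(u)}-1}=\int_x^1e^{-s}\,ds+\frac{1-1/e}{e-1}=e^{-x}.
\]
Let $y$ solve $y'=-e^{\delta y}(e^{\gamma(y)}-1)$ from $y(0)=1$, staying at zero once it gets there. The posterior given $X=x$ has score density $e^{x+\delta y(t)}\mathbf 1\{y(t)>\ell(x)\}$, and these densities average to $-y'$. Thus (A) and (B) hold with $P(z)=e^z-1$ on $[0,1+\delta]$. This is a symmetric equilibrium when $F_1=F_2$ is the law of $v$, which has a density on $[1,e^{1+\delta}]$. After the bid $b$ at quantile $x$, the posterior is spread over the whole interval $[1+b,\,e^{x+\delta}]$.
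\end{eg}

\section{Implications}\label{sec:implications}

We now ask what bids reveal, how they compare with one-round bids, and what changes when the first round decides who continues.

\subsection{What the First Round Reveals}\label{sec:reveal}

\begin{coro}\label{co:reveal}
Every equilibrium has the following properties.
\begin{itemize}
\item[\textup{(i)}] Outside a $G_i$-null set of positive bids, $\mu_{i,b}$ is nondecreasing in $b>0$ in first-order stochastic dominance.
\item[\textup{(ii)}] Neither bidder's first-round strategy is pure.
\item[\textup{(iii)}] If $F_i$ is atomless, the posterior after almost every positive bid is nondegenerate and has no atom except possibly at its lowest point. In a symmetric equilibrium it has no atom at all.
\item[\textup{(iv)}] If both distributions are atomless, then in each round the bidder with the lower value wins with positive probability.
\end{itemize}
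\end{coro}

The proof is in Appendix~\ref{app:reveal}. When $F_i$ is atomless and zero is bid with positive probability, the posterior after zero is atomless too. So bids almost never reveal values.

The reason can be seen in \eqref{eq:payoff}. An atom in the posterior, at scores that the rival also reaches, puts a convex kink in the payoff from that bid as a function of $v$. If the type at the atom is willing to make the bid, her equilibrium payoff function has a kink there as well. Only countably many types can be in this position.

\subsection{Revenue and the Intensity of Early Bidding}\label{sec:revenue}

If nothing is disclosed between rounds, symmetric bidders can play the one-round equilibrium twice. Discounted revenue is then $(1+\delta)\E\min\{v_1,v_2\}$.

\begin{coro}
Suppose $F_1=F_2=F$ has a positive continuous density $f$ on an interval support, and $\psi(v)=v-(1-F(v))/f(v)$ is strictly increasing. Then every equilibrium with public bids raises strictly less than $(1+\delta)\E\min\{v_1,v_2\}$.
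\end{coro}
\begin{proof}
Every type can secure zero. By the envelope argument of \citet{myerson}, revenue is at most the expected discounted sum of $\psi$ at the two winners' values. By Corollary~\ref{co:reveal}(iv), this is strictly below $(1+\delta)\E\max_i\psi(v_i)=(1+\delta)\E\min\{v_1,v_2\}$.
\end{proof}

The effect on the first round alone is less clear, since bluffing raises bids and sandbagging lowers them. When the second round is important, the balance can be computed exactly.

\begin{theo}\label{th:limit}
Let $F_1=F_2$ be atomless with support $[\underline v,\bar v]$. For each $\delta$ take any symmetric equilibrium, and let $\beta_\delta$ be the quantile function of its first-round bids. As $\delta\to\infty$,
\[
\beta_\delta(x)\ \longrightarrow\ \underline v\Bigl(x+\frac{x^2}{2}\ln\frac{\bar v}{\underline v}\Bigr)
\]
uniformly on $[0,1]$, where the limit is read as zero if $\underline v=0$.
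\end{theo}

The proof is in Appendix~\ref{app:limit}. First-round revenue thus tends to $\underline v\bigl(1+\frac13\ln(\bar v/\underline v)\bigr)$, and either incentive can prevail. With uniform values on $[0,1]$, a single auction raises $1/3$, while the same auction held before a much larger one raises almost nothing. If instead nearly all the mass lies close to $\underline v>0$, the limit exceeds $\E\max\{v_1,v_2\}$. The bidders then spend more on the first prize than it is worth.

\subsection{Knockout Tournaments}\label{sec:knockout}

Now let four bidders have independent values, with bounded supports and no atoms at zero. Bidders 1 and 2 play one all-pay semifinal while bidders 3 and 4 play the other. A semifinal winner receives $\rho v_i$, where $\rho\ge0$. The bids are published, and the winners play an all-pay final for a prize worth $v_i$. Equilibrium is defined as before.

Let $x_k$ be the probability that bidder $k$ wins her semifinal, given her bid. The average finalist faced by bidder $i$ has score density $r=\sum_k\E[x_k\,a_{k,b_k}]$, where the sum is over the other semifinal. Let $y(t)=\int_t^\infty r$.

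\begin{theo}\label{th:knockout}
Impose \textup{(A)} on each semifinal, and impose \textup{(B)} with $\rho x+xy(\cdot)$ in place of $x+\delta y_j(\cdot)$.
\begin{itemize}
\item[\textup{(i)}] If $\rho>0$, an equilibrium exists, and these conditions characterize the semifinal strategies of all equilibria.
\item[\textup{(ii)}] If $\rho=0$ and the bidders have a common atomless distribution, a symmetric equilibrium exists, and these conditions characterize the semifinal strategies of all symmetric equilibria.
\end{itemize}
\end{theo}

By part (ii), the failure of separation found by \citet{zhangwang} does not lead to nonexistence in the four-bidder tournament. A bidder's value determines her probability $xy(t)$ of winning the tournament, and she randomizes over its two factors.

\section{Conclusion}\label{sec:conclusion}

The twice-repeated all-pay auction with public bids has an equilibrium for all bounded independent value distributions without an atom at zero, and all its equilibria share one structure. The argument rests on two features of the one-round auction: payoffs are linear in the rival's score density, and every belief satisfies the same bound \eqref{eq:budget}.

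Two questions remain open. One is whether the equilibrium outcome is unique. The other is the extension to three or more rounds. Play in a middle round would depend on the rival's particular posterior, so the reduction to one average rival does not apply directly.

\appendix
\numberwithin{equation}{section}
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lm:score}}

(i) Convexity is clear. Every $a\in\A$ is bounded by $\min\{\bar v,1/t\}\in L^2$, so Helly's theorem, dominated convergence and Fatou's lemma give compactness. On $(0,\bar v]$, the image of Lebesgue measure under $a$ is $\mu_a(dw)/w$. This gives \eqref{eq:inverse}. Conversely, for any law $\mu$, that formula defines an $a\in\A$ with $\mu_a=\mu$. If $h$ is Lipschitz and $h(0)=0$, then $\int h\,d\mu_a=\int h(a)a\,dt$ is continuous in $a\in L^2$. The map is thus a continuous bijection from a compact space to a Hausdorff space, hence a homeomorphism.

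(ii) Theorem~1 of \citet{ding} states the following, for bounded distributions without an atom at zero. Label the bidders so that $S_1(0)\ge S_2(0)$. Let $\alpha$ solve $S_1(\alpha)=S_2(0)$, and let $\phi=S_2^{-1}\circ S_1$ on $[\alpha,1]$. Then the quantile bid functions
\[
b_1(p)=\int_\alpha^{\max\{p,\alpha\}}Q_2(\phi(s))\,ds,\qquad b_2(p)=\int_0^pQ_1(\phi^{-1}(s))\,ds
\]
form an equilibrium, and each bidder's joint law of value and bid is the same in all equilibria.

Substituting $t=S_1(s)$ and $t=S_2(s)$ shows that score $t$ of either bidder bids $B(t)=\int_t^\infty a\tilde a$. This function decreases strictly up to $\min\{\tau(a),\tau(\tilde a)\}$ and vanishes afterwards, so the lower score wins almost surely. A bid slightly above $B(t)$ beats all scores above $t$. Conversely, a bid $b$ loses to all scores below $t=\min\{s\in[0,\infty]:B(s)\le b\}$ and costs at least $B(t)$. The supremum payoff is therefore $\max_t\int_t^\infty(v-a)\tilde a$. It equals $\int(v-a)^+\tilde a$ because $a$ is nonincreasing. \qed

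\subsection{Proof of Theorem~\ref{th:main} and Theorem~\ref{th:knockout}(i)}\label{app:main}

We treat both games at once. In the repeated auction put $\rho=1$ and $m(x)=\delta$. In the tournament put $m(x)=x$. In both, $j$ is the first-round rival of $i$. We allow $\rho=0$ except where stated.

\paragraph{One bidder.}
Fix the average score density $r\in\A_1$ that a bidder faces in the second round. Put
\[
\bar\tau=\tau(r),\qquad y(t)=\int_t^\infty r,\qquad z(x,t)=\rho x+m(x)y(t).
\]
Let $\nu$ be the measure on $[0,\bar\tau)$ with $\nu[0,t]=1/r(t)$. It has an atom at zero.

An \emph{option} $o=(b,x,a)\in[0,\infty)\times[0,1]\times\A$ consists of a bid, a winning probability and a belief. With $C_o(t)=b+m(x)\int_t^\infty ar$, its payoff is
\begin{equation}\label{eq:Pi}
\Pi(v,o)=\rho vx-b+m(x)\int(v-a)^+r=\max_{t\in[0,\infty]}\{vz(x,t)-C_o(t)\}.
\end{equation}
If $v=a(t)$, the maximum is attained at $t$. Since $\int(v-a)^+r=v-\int\min\{v,a\}\,r$, the payoff is jointly continuous in $(v,o,r)$, with the $L^2$ topology on $a$ and $r$.

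Given a nonempty set $O$ of options, define
\[
U(v)=\sup_{o\in O}\Pi(v,o),\qquad P(z)=\max_{v\in[0,\bar v]}\{vz-U(v)\}.
\]
Then $P$ is a price schedule, and \eqref{eq:Pi} gives
\begin{equation}\label{eq:CP}
C_o(t)\ge P(z(x,t))\qquad\text{for all }o\in O,\ t\in[0,\infty].
\end{equation}
Call $o\in O$ \emph{confirmed} if $a\in\A_1$ and $\Pi(v,o)=U(v)$ for $\mu_a$-almost every $v$. For $x\ge0$, with $\inf\emptyset=\infty$, define
\begin{gather*}
\theta(x)=\inf\Bigl\{t:\int_0^tP'(z(x,s))\,ds\ge1\Bigr\},\\
a^x(t)=P'(z(x,t))\mathbf 1\{t<\theta(x)\},\qquad \beta(x)=P\bigl(z(x,\theta(x))\bigr).
\end{gather*}

\begin{lemma}\label{lm:one}
\begin{itemize}
\item[\textup{(i)}] $\beta(x)$ is the least number $c$ such that
\begin{equation}\label{eq:beta}
c\ge P(\rho x)\quad\text{and}\quad\int\bigl(P(z(x,t))-c\bigr)^+\nu(dt)\le m(x).
\end{equation}
The function $\beta$ is convex, nondecreasing and continuous.
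\item[\textup{(ii)}] Every option in $O$ satisfies $b\ge\beta(x)$.
\item[\textup{(iii)}] A confirmed option satisfies $b=\beta(x)$ and
\begin{equation}\label{eq:Bgen}
a(t)\in\partial P(z(x,t))\ \text{ for all }t<\tau(a),\qquad b=P\bigl(z(x,\tau(a))\bigr).
\end{equation}
If $m(x)>0$, then $a=a^x$ a.e.\ on $[0,\bar\tau)$. If in addition $\tau(a)\le\bar\tau$ or $\partial P(\rho x)$ is a singleton, then $a=a^x$ a.e.\ on $[0,\infty)$ and $\tau(a)=\theta(x)$.
\item[\textup{(iv)}] For a confirmed option, $P$ is strictly increasing to the right of $z(x,\tau(a))$. If $\rho>0$, then
\begin{equation}\label{eq:strict}
\beta(x')>\beta(x)\qquad\text{for all }x'>x.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\beta(x)\ge P(\rho x)$ and $\bigl(P(z(x,t))-\beta(x)\bigr)^+=m(x)\int_t^\infty a^xr$. As in \eqref{eq:budget}, the $\nu$-integral of this function is $m(x)\int_0^{\bar\tau}a^x\le m(x)$. So $\beta(x)$ satisfies \eqref{eq:beta}. If $m(x)y(\theta(x))=0$, then $\beta(x)=P(\rho x)$ is clearly the least solution. Otherwise $\theta(x)<\bar\tau$ and the integral equals $m(x)$. A smaller $c$ would raise it strictly, because $\nu$ has an atom at zero.

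Since $z$ and $m$ are affine in $x$, the pairs $(x,c)$ satisfying \eqref{eq:beta} form a convex set. Hence $\beta$ is convex. It is nondecreasing because $\theta$ is nonincreasing. A finite, convex, nondecreasing function on $[0,\infty)$ is continuous.

(ii) By \eqref{eq:CP}, $b=C_o(\infty)\ge P(\rho x)$ and $(P(z(x,t))-b)^+\le C_o(t)-b$. By \eqref{eq:budget}, $\int(C_o-b)\,d\nu\le m(x)$. So $c=b$ satisfies \eqref{eq:beta}.

(iii) For almost every $t<\tau(a)$, type $a(t)$ gets $U(a(t))$ from the option. Then
\[
P(z(x,t))\ \ge\ a(t)z(x,t)-U(a(t))\ =\ C_o(t)\ \ge\ P(z(x,t)).
\]
Thus $C_o(t)=P(z(x,t))$. Also $a(t)$ attains the maximum that defines $P(z(x,t))$, so it is a subgradient there. Right-continuity extends both facts to all $t<\tau(a)$. Letting $t\uparrow\tau(a)$ gives \eqref{eq:Bgen}.

If $m(x)>0$, then $z(x,\cdot)$ is strictly decreasing on $[0,\bar\tau)$ and equals $\rho x$ afterwards. As $P$ has countably many kinks, $a=P'(z(x,\cdot))$ a.e.\ on $[0,\min\{\tau(a),\bar\tau\})$. This holds on all of $[0,\tau(a))$ if $\partial P(\rho x)$ is a singleton. Together with $\int a=1$, it gives the claims about $a^x$.

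Finally, if $m(x)y(\tau(a))>0$, then $\tau(a)=\theta(x)$ and $b=\beta(x)$. Otherwise $b=P(\rho x)\le\beta(x)$, and (ii) gives equality.

(iv) Let $z_0=z(x,\tau(a))$. The function $P$ has positive subgradients $a(t)$ at points $z(x,t)$ that converge to $z_0$. So it is strictly increasing on $[z_0,\infty)$. In both cases of the previous paragraph, $z(x,\theta(x))\ge z_0$. If $\rho>0$ and $x'>x$, then $z(x',\theta(x'))>z(x,\theta(x))$, which gives \eqref{eq:strict}.
\end{proof}

\paragraph{Relaxed equilibria.}
We temporarily let one bid carry several beliefs and several winning probabilities. These are the devices of cheap talk \citep{manelli} and endogenous tie-breaking \citep{jssz}, and we will remove both. A \emph{relaxed equilibrium} gives each bidder a set $O_i$ of options and a random option $(b_i,x_i,a_i)$ in $O_i$, with bid c.d.f.\ $G_i$, such that:
\begin{itemize}
\item[(R1)] $\E\mu_{a_i}=F_i$. In particular, $a_i\in\A_1$ almost surely.
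\item[(R2)] Every $b\ge0$ is the bid of some option in $O_i$. Every option in $O_i$ satisfies $G_j(b^-)\le x\le G_j(b)$. Also $\E x_i+\E x_j=1$.
\item[(R3)] The random option is almost surely confirmed. Here $r=\E a_j$ in the repeated auction, and $r=\sum_k\E[x_ka_k]$ over the other semifinal in the tournament.
\end{itemize}
Let $P_i$ and $\beta_i$ be the functions defined from $O_i$.

\begin{lemma}\label{lm:first}
Take a relaxed equilibrium whose random options satisfy \eqref{eq:strict} almost surely, as they do when $\rho>0$. Then \textup{(A)} holds, $x_i=G_j(b_i)$ almost surely, and $\beta_i(G_j(b))=b$ on $[0,\bar b]$.
\end{lemma}

\begin{proof}
An option with bid $b'>b$ has $x\ge G_j(b)$. Applying Lemma~\ref{lm:one}(ii) and letting $b'\downarrow b$ gives
\begin{equation}\label{eq:upper}
\beta_i(G_j(b))\le b\qquad\text{for all }b\ge0 .
\end{equation}
Almost surely $b_i=\beta_i(x_i)$, so \eqref{eq:strict} and \eqref{eq:upper} force $x_i=G_j(b_i)$. Hence \eqref{eq:upper} is an equality $G_i$-almost everywhere. Moreover $1=\int G_j\,dG_i+\int G_i\,dG_j$. The right side is one plus the probability of a tie between independent bids. So $G_i$ and $G_j$ have no common atom. Note also that, by \eqref{eq:upper},
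\begin{equation}\label{eq:left}
\beta_i(G_j(d))=d\quad\Longrightarrow\quad G_j(c)<G_j(d)\ \text{ for all }c\in[0,d).
\end{equation}

Suppose $G_j$ has an atom at $d>0$. Then $\beta_j(G_i(d))=d$, and $G_i$ has no atom at $d$. By \eqref{eq:left} with the roles exchanged, $G_i$ has mass in every interval $(c,d)$. Choose $d_n<d$ increasing to $d$, at which \eqref{eq:upper} is an equality and \eqref{eq:strict} holds. Continuity gives $\beta_i(G_j(d^-))=d$. By \eqref{eq:strict} and convexity, $\beta_i$ is strictly increasing on $[G_j(d_1),\infty)$. Hence $\beta_i(G_j(d))>d$, contrary to \eqref{eq:upper}.

Both c.d.f.s are therefore continuous at positive bids, and \eqref{eq:upper} is an equality at every positive $d$ in the support of $G_i$. By \eqref{eq:left}, $G_j$ has mass immediately below such a $d$. So the supports agree on $(0,\infty)$, and no positive support point is the upper end of a gap. The supports are bounded because $b_i\le\beta_i(1)$, and they are not both $\{0\}$. Thus both equal some $[0,\bar b]$ with $\bar b>0$. Equality at $b=0$ follows by right-continuity.
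\end{proof}

\paragraph{Necessity.}
An equilibrium is a relaxed equilibrium, with one option for each bid. For $\rho>0$, Lemma~\ref{lm:first} gives (A) and $x_i=G_j(b_i)$, and then \eqref{eq:Bgen} is (B).

\paragraph{Sufficiency.}
Suppose (A) and (B) hold, fix $i$, and put $\bar U(v)=\max\{vz-P_i(z):0\le z\le\rho+m(1)\}$. Choose a Borel set $H\subseteq[0,\bar b]$ of full $G_i$-measure on which (B) holds, $\mu_{i,b}$ is carried by $V_i\setminus\{0\}$, and $b$ wins with probability $G_j(b)$. By (A), $H$ is dense in $[0,\bar b]$.

For $b\in H$ let $o=(b,x,a)=(b,G_j(b),a_{i,b})$. By (B), the Lipschitz function $P_i(z(x,\cdot))$ has derivative $-m(x)ar$ a.e.\ on $[0,\tau(a))$ and equals $b$ at $\tau(a)$. So $C_o(t)=P_i(z(x,t))$ for $t\le\tau(a)$, while $C_o(t)=b\ge P_i(z(x,t))$ afterwards. By \eqref{eq:Pi}, $\Pi(v,o)\le\bar U(v)$ for all $v$. Equality holds at $v=a(t)$ for each $t<\tau(a)$, since this $v$ is a subgradient at $z(x,t)$. Almost every type thus gets $\bar U(v)$ from her prescribed bids.

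It remains to choose beliefs for $b\notin H$. The closure $K$ of $\{(b,a_{i,b}):b\in H\}$ in $[0,\bar b]\times\A$ is compact and projects onto $[0,\bar b]$. A nonempty-valued correspondence with compact metric graph has a Borel selection. So choose $a$, as a Borel function of $b$, with $(\min\{b,\bar b\},a)\in K$. By continuity, $\Pi(v,(b,G_j(b),a))\le\bar U(v)$ for all $v$, and $\mu_a(V_i)=1$. If $\int a<1$, raise $a$ to $\max V_i$ on the shortest initial interval that makes its integral one. The result is a belief on $V_i\setminus\{0\}$. Raising $a$ can only lower $\Pi$, and so can replacing $G_j(b)$ by the true winning probability. No deviation is therefore profitable.

\paragraph{Existence.}
We first obtain a relaxed equilibrium as a limit.

\begin{lemma}\label{lm:exist}
A relaxed equilibrium exists. If the bidders have a common distribution, there is a symmetric one in which $x_i>0$ almost surely.
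\end{lemma}

\begin{proof}
Fix $M>(\rho+m(1))\bar v$ and the grid $\Gamma_n=\{0,M/n,\dots,M\}$. Let $\Sigma_i$ be the weakly compact convex set of laws on $[0,\bar v]\times\Gamma_n$ with first marginal $F_i$. Given a profile $\sigma$, let each bidder follow $\sigma_i$ with probability $1-1/n$, and otherwise bid uniformly on $\Gamma_n$. Each grid bid then has a winning probability and a Bayes posterior, and so defines an option $o_i(b;\sigma)$. These options and the densities $r$ are continuous in $\sigma$ by Lemma~\ref{lm:score}(i).

Map $\sigma$ to the profiles $\sigma'$ in which each $\sigma_i'$ maximizes $\int\Pi(v,o_i(b;\sigma))\,d\sigma_i'$ over $\Sigma_i$, with $r$ computed from $\sigma$. This correspondence has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point \citep{glicksberg}. Let $O_i^n$ be the set of options at the fixed point, and $\lambda_i^n$ the law of the option played. Let $\Pi_i^n$ and $U_i^n$ be the associated payoffs. Only the uniform bids can be suboptimal, so
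\begin{equation}\label{eq:regret}
\iint\bigl[U_i^n(v)-\Pi_i^n(v,o)\bigr]\mu_a(dv)\,\lambda_i^n(do)\le 2M/n .
\end{equation}

The space $[0,M]\times[0,1]\times\A$ is compact. Along a subsequence, $O_i^n\to O_i$ in the Hausdorff metric and $\lambda_i^n\to\lambda_i$ weakly, with $O_i$ compact and $\lambda_i(O_i)=1$. Condition (R1) and the identity $\E x_i+\E x_j=1$ pass to the limit by continuity. The bounds on $x$ in (R2) pass to the limit by the portmanteau theorem, and every $b\in[0,M]$ occurs in $O_i$.

The densities $r^n$ converge weakly in $L^2$ to the density $r\in\A_1$ of (R3), and hence in norm because $\A$ is compact. So $\Pi_i^n$ and $U_i^n$ converge uniformly to their limiting counterparts. The limit of the left side of \eqref{eq:regret} is zero, and its integrand is nonnegative on $O_i$. This gives (R3).

An option with bid zero has a nonnegative payoff, so confirmed options have bids at most $(\rho+m(1))\bar v<M$. An option with bid $M$ therefore has $x=1$. Adding copies of it with all bids above $M$ completes (R2) and leaves $U_i$ unchanged.

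With a common distribution, apply the fixed point theorem to symmetric profiles. Then $x_i\ge G_i(b_i)/2$ on the grid, so $\Pr(x_i<\epsilon)\le2\epsilon$ for all $\epsilon>0$. This inequality survives weak limits.
\end{proof}

Let $\rho>0$ and take a relaxed equilibrium. Define a strategy by drawing an option, drawing $v_i$ from $\mu_{a_i}$, and keeping $(v_i,b_i)$. Condition (A) holds by Lemma~\ref{lm:first}. The posterior after $b$ is $\E[\mu_{a_i}\mid b_i=b]$, and we must check that this averaging preserves \eqref{eq:Bgen}.

On the event $b_i>0$, the variable $x_i=G_j(b_i)$ is positive and has no atom. So $\partial P_i(\rho x_i)$ is almost surely a singleton, and $a_i=a^{x_i}$ by Lemma~\ref{lm:one}(iii). The belief is already a function of the bid, and averaging changes nothing.

Suppose $b_i=0$ has positive probability. Then $G_j(0)=0$, and these options have $x=0$. In the tournament they have no weight in any $r$. For them, \eqref{eq:Bgen} says only that $P_i(0)=0$ and that values are at most $P_i'(0)$, which averaging preserves.

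In the repeated auction, these options all agree with $a^0$ on $[0,\bar\tau)$, where $\bar\tau=\tau(r_j)$. If $\int_0^{\bar\tau}a^0=1$ they coincide, so suppose not. For each $v>0$, the numbers $|\{a>v\}|$ are either all equal or all at least $\bar\tau$. Since \eqref{eq:inverse} is linear in the belief, the score density $\hat a$ of the averaged belief also agrees with $a^0$ on $[0,\bar\tau)$. From $\bar\tau$ on, $z(0,t)=0$ and $\hat a(t)\le\hat a(\bar\tau^-)=P_i'(0)$. Also $\tau(\hat a)>\bar\tau$, as for the original options. So \eqref{eq:Bgen} holds for $\hat a$.

The averaging leaves $y_j$ unchanged, because $j$ has no atom at zero. It leaves $y_i$ unchanged on $[0,\bar\tau]$. Bidder $j$'s condition involves $y_i$ only there, because $r_j=\E a_j$ implies $\tau(a_j)\le\bar\tau$ almost surely.

Thus (A) and (B) hold, and sufficiency gives an equilibrium. A symmetric relaxed equilibrium gives a symmetric one. \qed

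\subsection{Proof of Corollary~\ref{co:reveal}}\label{app:reveal}

Fix $i$ and use the notation of Appendix~\ref{app:main}. We discard a null set of positive bids, so that \eqref{eq:posterior} holds for the rest.

(i) Put $h_x(t)=P'(z(x,t))$. By \eqref{eq:posterior}, $\mu_{i,b}((v,\bar v])=\min\{1,\int h_x\mathbf 1\{h_x>v\}\,dt\}$. This is nondecreasing in $x=G_j(b)$.

(ii) Suppose $b_i=s(v_i)$ almost surely. For each positive bid consider the nonempty open interval $I_b=\{z(x,t):0<t<\min\{\tau,\bar\tau\}\}$. For almost every such bid, $s=b$ holds $\mu_{i,b}$-almost everywhere. Since $z(x,\cdot)$ is Lipschitz, it follows that $s(P'(z))=b$ for Lebesgue-almost every $z\in I_b$. These intervals are then pairwise disjoint. By (A) there are uncountably many of them, which is impossible.

(iii) Let $D$ be the countable set of values that $P'$ takes throughout some nondegenerate interval. Since $F_i$ is atomless, $\mu_{i,b}(D)=0$ for almost every $b$. For such a bid, \eqref{eq:posterior} shows that $a_{i,b}$ is strictly decreasing on $[0,\min\{\tau,\bar\tau\})$. This part of the posterior has positive mass and no atom. Scores beyond $\bar\tau$, if any, all have the lowest value $P'(x)$. In a symmetric equilibrium $r_j=r_i$, so almost surely there are no such scores.

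(iv) Given her bid and score $T$, bidder $i$ wins the two rounds with probabilities $X=G_j(b_i)$ and $Y=y_j(T)$. Almost surely $v_i\in\partial P(X+\delta Y)$ and $v_i\notin D$, so $X+\delta Y$ is a function of $v_i$. Efficiency in the first round would give $X=F_j(v_i)$, and efficiency in the second would give $Y=F_j(v_i)$. In either case $X$ is a function of $v_i$. Since $G_j$ is strictly increasing on $[0,\bar b]$, so is $b_i$, contrary to (ii). \qed

\subsection{Proof of Theorem~\ref{th:limit}}\label{app:limit}

Let $F$ be the common distribution and $Q$ its quantile function, which is continuous and positive on $(0,1]$. Let $\eta$ be the modulus of continuity of $Q$ at $1/\delta$, so $\eta\to0$.

In a symmetric equilibrium bids have no atom, and $X=G(b)$ is uniform. By Lemma~\ref{lm:first}, $\beta_\delta$ is the function $\beta$ of Lemma~\ref{lm:one}, and $\beta(0)=0$. Write $a_x$ for the posterior at bid quantile $x$, and put $\tau_x=\tau(a_x)$. Then $r=\int_0^1a_x\,dx$. The score $T$ has density $r$, so $Y=y(T)$ is uniform too.

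We restrict attention to a full-measure set of $x\in(0,1)$ on which the option is confirmed, $\tau_x\le\bar\tau$, and $a_x$ is strictly decreasing on $[0,\tau_x)$ with values in $[\underline v,\bar v]$.

\emph{Step 1: posteriors are close to the prior.} Let $v=a_x(t)$ with $t<\tau_x$. If $Y<y(t)-1/\delta$, then $X+\delta Y<z(x,t)$. Since $\partial P$ is monotone, the bidder's value is then at most $v$. Likewise it is at least $v$ if $Y>y(t)+1/\delta$. Hence $|F(v)-y(t)|\le1/\delta$, and
\begin{equation}\label{eq:close}
|a_x(t)-Q(y(t))|\le\eta\qquad\text{for }t<\tau_x .
\end{equation}

\emph{Step 2: the average density.} The cutoff $\tau_x=\theta(x)$ is strictly decreasing in $x$. To see this, suppose $\tau_x=\tau_{x'}$ with $x<x'$. Then $a_{x'}\ge a_x$ and both integrate to one, so $P'(z(x,t))=P'(z(x',t))$ for some $t\in(0,\tau_x)$. Thus $P'$ is constant between these two points. This makes $a_x$ constant just below $t$, a contradiction.

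Let $\tau_*=\inf_x\tau_x$. The set $\{x':\tau_{x'}>t\}$ has measure one for $t<\tau_*$, and its measure tends to $x$ as $t\uparrow\tau_x$. By \eqref{eq:close},
\begin{equation}\label{eq:r}
|r(t)-Q(y(t))|\le\eta\ \text{ for }t<\tau_*,\qquad |r(\tau_x^-)-xQ(y(\tau_x))|\le\eta .
\end{equation}
Strict monotonicity also gives $\tau_x<\bar\tau$.

\emph{Step 3: $q=y(\tau_*)$ tends to zero.} By \eqref{eq:close} and \eqref{eq:r},
\[
1=\int a_x\le\int_0^{\tau_*}(r+2\eta)+\bar v(\tau_x-\tau_*).
\]
Letting $\tau_x\downarrow\tau_*$ gives $q\le2\eta\tau_*$. Also $1\ge\int_0^{\tau_*}r\ge\tau_*(Q(q)-\eta)$. Hence $q(Q(q)-\eta)\le2\eta$, and so $q\to0$.

\emph{Step 4: the slope of $\beta$.} For $t<\tau_x$ we have $P(z(x,t))-\beta(x)=\delta\int_t^\infty a_xr$. Since $\tau_x<\bar\tau$, its $\nu$-integral over $[0,\tau_x)$ is $\delta$. For any $x'\ge0$, \eqref{eq:beta} and \eqref{eq:Bgen} give
\[
\delta\ \ge\int_{[0,\tau_x)}\bigl[P(z(x',t))-\beta(x')\bigr]d\nu
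\ \ge\ \delta+\int_{[0,\tau_x)}\bigl[a_x(t)(x'-x)+\beta(x)-\beta(x')\bigr]d\nu .
\]
Let $\hat T$ have the law $\nu$ conditioned on $[0,\tau_x)$, a set of finite measure $1/r(\tau_x^-)$. The inequality says that $w(x)=\E\,a_x(\hat T)$ is a subgradient of $\beta$ at $x$. Hence $\beta(x)=\int_0^xw$.

\emph{Step 5: the limit.} Take a sequence $\delta\to\infty$, and an $x$ that lies in all the corresponding full-measure sets. Fix $u\in(0,1)$ and let $y(t_u)=u$. Eventually $u>q$, so $t_u<\tau_*$. By \eqref{eq:r} and $y(\tau_x)\le q$,
\[
\Pr\bigl(y(\hat T)\ge u\bigr)=\frac{r(\tau_x^-)}{r(t_u)}\ \longrightarrow\ \frac{x\underline v}{Q(u)} .
\]
By \eqref{eq:close}, $w(x)$ is within $\eta$ of
\[
\E\,Q(y(\hat T))=\underline v+\int_0^1\Pr\bigl(y(\hat T)\ge u\bigr)\,dQ(u).
\]
Dominated convergence gives $w(x)\to\underline v\bigl(1+x\ln(\bar v/\underline v)\bigr)$, or $w(x)\to0$ if $\underline v=0$. Since $0\le w\le\bar v$, the convergence holds in $L^1[0,1]$. Integrating gives uniform convergence of $\beta$. \qed

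\subsection{Proof of Theorem~\ref{th:knockout}(ii)}

Here $z(x,t)=xy(t)$. The sufficiency argument and Lemma~\ref{lm:exist} did not use $\rho>0$. Take any symmetric relaxed equilibrium with $x_i>0$ almost surely. Lemma~\ref{lm:exist} provides one, and every symmetric equilibrium is one. Since $r=2\E[x_ia_i]$, almost every option has $\tau(a)\le\bar\tau$. By Lemma~\ref{lm:one}(iii), it has $a=a^x$ and $\tau(a)=\theta(x)$.

We show that \eqref{eq:strict} holds almost surely. Let $x'>x$. If $\theta(x')<\bar\tau$, then $x'y(\theta(x'))>xy(\theta(x))$, and Lemma~\ref{lm:one}(iv) gives $\beta(x')>\beta(x)$. If instead $\theta(x')\ge\bar\tau$, then
\[
\int_0^{\bar\tau}P'(x'y(t))\,dt\ \le\ 1\ \le\int_0^{\bar\tau}P'(xy(t))\,dt .
\]
Since $P'$ is nondecreasing, $P'(x'u)=P'(xu)$ for almost every $u\in(0,1)$. So $P'$ is constant on $(0,x')$, and $\mu_a$ is the point mass at $P'(0)$. The prior is atomless, so by (R1) such options have probability zero.

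Lemma~\ref{lm:first} therefore applies and gives (A) and $x_i=G_j(b_i)$. The belief $a_i=a^{x_i}$ is a function of the bid, so it is the Bayes posterior, and \eqref{eq:Bgen} is (B). This proves necessity for symmetric equilibria. Together with sufficiency, it also proves existence. \qed

\end{document}
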